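# The Minimax Mistake Bound for Tracking a Disjunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer and Warmuth showed that a disjunction over $n$ attributes that undergoes $Z$ shifts can be tracked, in the presence of a large number $A$ of attribute errors, with about $A+2\sqrt{AK\ln(An/Z)}$ expected mistakes, where $K=\lfloor (Z+\min\{n,Z\})/2\rfloor$. They asked for a lower bound of this form. We show that the optimum is smaller: for large $n$ and $A\gg K\ln n$ it is $A+(1+o(1))\sqrt{AK\ln n}$. More generally, we determine the optimal excess over $A$ within a factor $1+O(1/\sqrt{\ln n})$, uniformly in $A$ and $Z$. The upper bound holds even for classification errors, but its algorithm takes exponential time. We also give a variant of WINNOW with linear time per trial that removes the dependence on $\ln(A/Z)$. Its excess is asymptotically twice the optimum, and the constant 2 is best possible for fractional targets.

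**Keywords:** on-line learning, shifting disjunctions, WINNOW, minimax mistake bounds, chaining

## 1. Introduction

In the on-line model of Littlestone (1988), a learner repeatedly sees an instance $\mathbf x_t\in\{0,1\}^n$, predicts a bit, and is told the label $y_t$. Auer and Warmuth (1998) compare the learner with a *schedule* of monotone disjunctions, one per trial. The schedule may insert or delete a literal $Z$ times in all, and it must fit the examples after $A$ attribute values have been corrected. Such a schedule makes at most

$$K_Z=\left\lfloor \frac{Z+\min\{n,Z\}}2\right\rfloor$$

insertions. For dominant $A$, their Theorem 7 bounds the expected number of mistakes of their algorithm SWIN by essentially

$$A+(2+o(1))\sqrt{AK_Z\ln\frac{An}{Z}}. \tag{1}$$

Their lower bound for shifting targets is $A+\Omega(Z\log n)$, and they leave open whether there is one of the form (1). We show that the constant 2 and the term $\ln(A/Z)$ can both be removed from (1), and that the resulting bound is optimal.

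### 1.1. The optimal number of mistakes

For $a\ge0$ and $b>0$ let

$$R(a,b)=\inf_{0<z<1}\frac{b-a\ln(1-z^2)}{2\ln(1+z)}. \tag{2}$$

This is the classical bound on the excess loss against $e^b$ *fixed* experts, one of which makes at most $a$ mistakes (Vovk, 1990; Cesa-Bianchi et al., 1997). It equals $b/(2\ln2)$ for $a=0$ and is asymptotic to $\sqrt{ab}$ as $a/b\to\infty$.

Our main result, Theorem 4, is that the minimax expected number of mistakes for tracking a disjunction is

$$A+\left(1+O\Big(\frac1{\sqrt{\ln n}}\Big)\right)R(A,\,K_Z\ln n)$$

for all $A$ and $Z$. So, to first order, the learner pays only for the names of the inserted literals. The times of the shifts and the names of the deleted literals are free.

Enumerating schedules does not give this bound for large $A$, because specifying the time of a shift costs about $\ln(A/Z)$. We use experts that repair their disjunction after a random fraction of their mistakes. Experts that repair rarely are cheap to describe but lag behind the target. We aggregate the cheap experts and then recover the loss due to lag through a geometric series of corrections.

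### 1.2. Efficient tracking

The algorithm just sketched takes exponential time. With $n$ weights and $O(n)$ operations per trial, as in SWIN, we obtain

$$A+(2+o(1))\sqrt{AK_Z\ln n}$$

for large $n$ and dominant $A$. This improves the second term of (1) by a factor that is unbounded as $A/Z$ grows. The optimal order of the excess can also be attained efficiently without knowing $A$ or $Z$.

These bounds hold for fractional targets in $[0,1]^n$ too, and for such targets we prove that the constant 2 is optimal. Boolean and fractional targets therefore have different minimax constants, 1 and 2.

### 1.3. Related work

Mesterharm (2003) extended tracking with WINNOW to linear threshold functions. Weight sharing and projection methods for tracking were developed by Herbster and Warmuth (1998, 2001) and by Cesa-Bianchi, Gaillard, Lugosi, and Stoltz (2012). The tuned bounds for the entropic versions of these methods contain a logarithm of the horizon or of the loss. Buchbinder, Chen, Naor, and Shamir (2012) avoid this logarithm for drifting experts with linear losses by shifting the argument of the relative entropy. Our efficient algorithm combines their idea with the analysis of Littlestone (1991) and of Auer and Warmuth.

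For a fixed target from a class of Littlestone dimension $d$, Filmus, Hanneke, Mehalel, and Moran (2023) prove the bound $A+\Theta(\sqrt{Ad}+d)$. They build on Alon et al. (2021), who removed a logarithm from the bound of Ben-David, Pál, and Shalev-Shwartz (2009) using experts that update on sampled trials. Shao and Tao (2026) give sharp covers of this kind. These results concern fixed targets and do not identify the constant, but our repairing experts follow the same sampling idea.

Chaining was used for prediction by Cesa-Bianchi and Lugosi (1999) and by Gaillard and Gerchinovitz (2015), and was combined with relative entropy bounds by Audibert and Bousquet (2007). Like Livni and Singla (2026), who study prediction with a preview of the instances, we run the PROD rule of Cesa-Bianchi, Mansour, and Stoltz (2007) on the links of a chain. Our Boolean lower bounds use the random and the splitting adversaries known from the expert setting (Cesa-Bianchi et al., 1996, 1997), with estimates that are uniform in the number of errors.

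### 1.4. Organization of the paper

Sections 2 and 3 contain the notation and the algorithms. Section 4 states the results, and Section 5 treats unknown $A$ and $Z$. The upper bounds are proved in Section 6 and the lower bounds in Section 7. Section 8 lists what remains open.

## 2. Notation

A vector $\mathbf u\in\{0,1\}^n$ represents the disjunction $\mathbf u(\mathbf x)=\min\{1,\mathbf u\cdot\mathbf x\}$. For a schedule $\langle \mathbf u_1,\dots,\mathbf u_T\rangle$ put $\mathbf u_0=\mathbf 0$. Its *shift size* is $\sum_t\|\mathbf u_t-\mathbf u_{t-1}\|_1$, and its number of *insertions* is $\sum_{t,i}(u_{t,i}-u_{t-1,i})_+$. Its number of *attribute errors* on $S=\langle(\mathbf x_t,y_t)\rangle$ is $\sum_t a_t$, where

$$a_t=\mathbf u_t\cdot\mathbf x_t\ \text{ if }y_t=0,\qquad a_t=(1-\mathbf u_t\cdot\mathbf x_t)_+\ \text{ if }y_t=1.$$

The same formulas apply to *fractional* schedules, in which $\mathbf u_t\in[0,1]^n$. A *classification error* of a Boolean schedule is a trial with $\mathbf u_t(\mathbf x_t)\neq y_t$.

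Throughout, $A\ge0$, $K,Z\ge1$ and $n\ge2$ are integers. We use three classes of example sequences.

- $\mathcal S^{\le}(Z,A,n)$: some Boolean schedule has shift size at most $Z$ and at most $A$ attribute errors. This is the class of Auer and Warmuth.
- $\mathcal S_{\rm cl}(K,A,n)$: some Boolean schedule has at most $K$ insertions and at most $A$ classification errors.
- $\mathcal S_{\rm fr}(K,A,n)$: some fractional schedule has at most $K$ insertions and at most $A$ attribute errors.

Insertions outnumber deletions by at most $\min\{n,Z\}$, so

$$\mathcal S^{\le}(Z,A,n)\subseteq\mathcal S_{\rm cl}(K_Z,A,n)\cap\mathcal S_{\rm fr}(K_Z,A,n). \tag{3}$$

Omitting trials does not increase the number of insertions or errors. Hence $\mathcal S_{\rm cl}$ and $\mathcal S_{\rm fr}$ are closed under taking subsequences.

Let $M(L,S)$ be the number of mistakes of algorithm $L$ on $S$. If $L$ predicts 1 with probability $p_t$, then $\mathbf EM(L,S)=\sum_t|p_t-y_t|$. With $\sigma_t=1-2y_t$ we have $|p-y_t|=y_t+\sigma_tp$ for $p\in[0,1]$. Define

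$$\mathrm{OPT}(Z,A,n)=\inf_L\ \sup_{S\in\mathcal S^\le(Z,A,n)}\mathbf EM(L,S),$$

and define $\mathrm{OPT}_{\rm det}$ likewise for deterministic $L$. We write $\mathrm{KL}$ for relative entropy. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 3. The Algorithms

The efficient algorithm OWIN ("Offset WINNOW") is shown in Table 1. Like SWIN, it keeps its weights above a floor. The main difference is that it subtracts the floor before predicting, so a weight at the floor has no vote.

**Table 1.** Algorithm OWIN.

> **Parameters:** $\alpha>1$ and $\delta>0$ with $\delta(\alpha-1)<1$, and a function $p$. Put $\gamma=\delta/n$.
>
> **Initialization:** $v_1=\dots=v_n=\gamma$.
>
> **Prediction:** Compute $r_t=\sum_i(v_i-\gamma)x_{t,i}$ and predict 1 with probability $p(r_t)$.
>
> **Update:** If $p(r_t)\ne y_t$, then for every $i$
> 1. multiply $v_i$ by $\alpha^{-\sigma_tx_{t,i}}$;
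> 2. replace $v_i$ by the nearest point of $[\gamma,1+\gamma]$.

To specify $p$, put

$$r^-=\delta\Big(\frac{\alpha\ln\alpha}{\alpha-1}-1\Big),\qquad r^+=\frac{(1+\delta)\ln\alpha}{\alpha-1}-\delta .$$

Then $r^+-r^-=(1-\delta(\alpha-1))\frac{\ln\alpha}{\alpha-1}>0$. The randomized version uses

$$p(r)=\min\Big\{1,\ \frac{(r-r^-)_+}{r^+-r^-}\Big\}, \tag{RAND}$$

and the deterministic version uses

$$p(r)=1\ \text{ if } r>\frac{r^-+\alpha r^+}{1+\alpha},\qquad p(r)=0\ \text{ otherwise.} \tag{DET}$$

The optimal algorithm CHAIN is built from two known rules for combining experts $\omega$. In both rules the initial weights are given by a prior distribution.

**The rule AGG$(z)$**, for $0<z<1$ (Vovk, 1990; Cesa-Bianchi et al., 1997). The experts supply values $\xi_t(\omega)\in[0,1]$, with weighted mean $\bar\xi_t$. Put $\beta=(1-z)/(1+z)$ and $g_y=-\ln(1-(1-\beta)|\bar\xi_t-y|)$ for $y=0,1$. The rule outputs $g_0/(g_0+g_1)$. After seeing $y_t$, it multiplies the weight of $\omega$ by $1-(1-\beta)|\xi_t(\omega)-y_t|$.

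**The rule PROD$(V,D)$** (Cesa-Bianchi et al., 2007). The experts supply values $d_t(\omega)\in\{-1,0,1\}$. If $V<4D$, the rule always outputs 0. Otherwise it outputs the weighted mean of the $d_t(\omega)$ and then multiplies the weight of $\omega$ by $1-\eta\sigma_td_t(\omega)$, where $\eta=\sqrt{D/V}$.

**Repairing experts.** An expert is a sequence $\omega=(\omega_1,\omega_2,\dots)$ over $\{0,1,\dots,n\}$. It holds a disjunction $\mathbf h_t$, with $\mathbf h_1=\mathbf 0$, and predicts $\xi_t(\omega)=\mathbf h_t(\mathbf x_t)$. If this prediction is wrong and $\omega_t\ne0$, it makes a *repair*:

- if $y_t=1$, it inserts literal $\omega_t$;
- if $y_t=0$, it deletes every literal $i$ with $x_{t,i}=1$.

In all other cases $\mathbf h_{t+1}=\mathbf h_t$. Under the prior $P$, the $\omega_t$ are independent, equal to 0 with probability $1-\theta$ and to each $i\ge1$ with probability $\theta/n$. Since $\xi_t$ depends only on $\omega_1,\dots,\omega_{t-1}$, all weighted means are finite sums.

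**Table 2.** Algorithm CHAIN.

> **Parameters:** $A$, $K$ and $n\ge3$. Put
> $$\theta=\frac K{A+2K},\qquad \rho_j=\min\{1,2^j\theta\ln n\},\qquad B_j=K\big(\ln n+2\ln(2^j\ln n)+1\big).$$
> Let $J\ge0$ be least with $\rho_J=1$. Put $A_0=A+2K/\rho_0$, and let $z$ attain the infimum defining $R(A_0,B_0)$.
>
> **Initialization:** Level 0 is AGG$(z)$ on the repairing experts, with prior $P$. For $1\le j\le J$, level $j$ is PROD$(8K/\rho_{j-1},\,2B_j)$ on pairs $(\omega,\omega')$, with prior $P\times P$ and $d_t=\xi_t(\omega')-\xi_t(\omega)$.
>
> **Prediction:** Let $q_t$ be the sum of the outputs of all levels. Predict 1 with probability $p_t$, the point of $[0,1]$ nearest to $q_t$.
>
> **Update:** If $y_t+\sigma_tq_t\ge0$, pass the example to all levels and experts. Otherwise discard it, leaving all weights, all experts and the trial counter unchanged.

The infimum defining $z$ is attained because $A_0,B_0>0$. The numbers $p_t$ are deterministic functions of the examples. The deterministic version of CHAIN predicts 1 exactly when $p_t\ge1/2$.

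## 4. Results

In Theorems 1 and 2, let $c=1$ for (RAND) and $c=2$ for (DET).

**THEOREM 1.** *For all $S\in\mathcal S_{\rm fr}(K,A,n)$,*

$$\mathbf EM(\mathrm{OWIN},S)\le\frac{\alpha+c-1}{1-\delta(\alpha-1)}\left(A+\frac{K\ln(1+n/\delta)}{\ln\alpha}\right).$$

In the corresponding bound for SWIN, a floor of $\delta/n$ multiplies $A$ by about $1/(1-\delta)$ when $\alpha$ is near 1. The floor must then shrink as $A$ grows, which produces the term $\ln(A/Z)$. Here the factor is $1/(1-\delta(\alpha-1))$, so the floor need not depend on $A$.

**THEOREM 2 (LINEAR TIME).** *Let $\delta=1/\ln n$ and*

$$H=(1+\delta)^2K\ln(1+n/\delta)=K(\ln n+\ln\ln n+O(1)).$$

*For $\epsilon>0$ define $\alpha$ by $1-\frac1\alpha=\frac{\epsilon}{(1+\delta)(1+\delta+\epsilon)}$. Then for all $S\in\mathcal S_{\rm fr}(K,A,n)$,*

$$\mathbf EM(\mathrm{OWIN},S)\le(c+\epsilon)(A+H+H/\epsilon). \tag{4}$$

*For $\epsilon=\sqrt{cH/(A+H)}$ the right side equals $cA+2\sqrt{cH(A+H)}+(c+1)H$.*

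The proofs of these two theorems do not require $A$ to be an integer.

**THEOREM 3 (OPTIMAL CONSTANT).** *For $n\ge3$ and all $S\in\mathcal S_{\rm cl}(K,A,n)$,*

$$\mathbf EM(\mathrm{CHAIN},S)\le A+\left(1+O\Big(\frac1{\sqrt{\ln n}}\Big)\right)R(A,K\ln n).$$

*The deterministic version makes at most twice this many mistakes.*

Combining (3) and Theorems 2 and 3 with Theorems 6 and 7 below gives the main result.

**THEOREM 4 (MINIMAX BOUND).** *Let $B=K_Z\ln n$. For all $n\ge2$, $Z\ge1$ and $A\ge0$,*

$$\mathrm{OPT}(Z,A,n)=A+\Theta(\sqrt{AB}+B).$$

*As $n\to\infty$, uniformly in $A$ and $Z$,*

$$\mathrm{OPT}(Z,A,n)=A+\left(1+O\Big(\frac1{\sqrt{\ln n}}\Big)\right)R(A,B).$$

*If in addition $\ln(2+A/Z)=o(\ln n)$, then $\mathrm{OPT}_{\rm det}(Z,A,n)=2A+(2+o(1))R(A,B)$.*

In particular, $\mathrm{OPT}=A+(1+o(1))\sqrt{AK_Z\ln n}$ whenever $n$ and $A/B$ tend to infinity, at any relative speed.

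## 5. Tuning Without Advance Knowledge

If $A$ and $K$ are unknown, we apply the usual doubling method to the learner's own expected loss. Epoch $j=0,1,\dots$ starts fresh randomized copies $i=0,\dots,j$ of OWIN. Copy $i$ has the parameters of Theorem 2 with $\epsilon=2^{i-j}$. Their probabilities are combined by AGG$(2^{-j-1})$, with prior proportional to $2^{-i}$, and the output is used as $p_t$. The epoch ends once the sum of $|p_t-y_t|$ within it reaches $4^j$.

**THEOREM 5.** *Simultaneously for all $K$ and $A$, the expected number $M$ of mistakes of this algorithm on any $S\in\mathcal S_{\rm fr}(K,A,n)$ satisfies*

$$M\le A+O\big(\sqrt{AK\ln n}+K\ln n\big).$$

*The algorithm uses $O(n\log(2+M))$ arithmetic operations per trial.*

## 6. Amortized Analysis

### 6.1. The efficient algorithm

**Proof of Theorem 1.** We use the potential

$$\Phi(\mathbf u,\mathbf v)=\sum_{i=1}^n\Big[v_i-\gamma-\gamma\ln\frac{v_i}\gamma+u_i\ln\frac{1+\gamma}{v_i}\Big].$$

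It is 0 initially, and it is nonnegative for $\mathbf u\in[0,1]^n$ and $\mathbf v\in[\gamma,1+\gamma]^n$. It changes in three ways.

*Shifts.* The coefficient of $u_i$ lies in $[0,\ln(1+n/\delta)]$. Deletions therefore do not increase $\Phi$, and all insertions together increase it by at most $K\ln(1+n/\delta)$.

*Step 2 of the update.* The $i$-th summand is convex in $v_i$ and is least at $u_i+\gamma\in[\gamma,1+\gamma]$. So this step does not increase $\Phi$.

*Step 1 of the update.* Put $f=\gamma\|\mathbf x_t\|_1\le\delta$. The step decreases $\Phi(\mathbf u_t,\cdot)$ by

$$\Delta_t=(r_t+f)(1-\alpha^{-\sigma_t})-\sigma_t(f+\mathbf u_t\cdot\mathbf x_t)\ln\alpha .$$

The coefficient of $f$ is $1-\alpha^{-\sigma_t}-\sigma_t\ln\alpha\le0$, so replacing $f$ by $\delta$ gives a lower bound. By the definitions of $a_t$ and $r^\pm$,

$$\Delta_t+a_t\ln\alpha\ \ge\ \begin{cases}(1-1/\alpha)(r_t-r^-)&\text{if }y_t=0,\\ (\alpha-1)(r^+-r_t)&\text{if }y_t=1.\end{cases} \tag{5}$$

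Put

$$C=\frac{(\alpha-1)(r^+-r^-)}{\alpha+c-1}=\frac{(1-\delta(\alpha-1))\ln\alpha}{\alpha+c-1}.$$

Whenever an update occurs, the right side of (5) is at least $C|p(r_t)-y_t|$:

- For (RAND), an update with $y_t=0$ has $r_t-r^-\ge(r^+-r^-)p(r_t)$, and one with $y_t=1$ has $r^+-r_t\ge(r^+-r^-)(1-p(r_t))$.
- For (DET), the two cases give $r_t-r^-\ge\frac\alpha{1+\alpha}(r^+-r^-)$ and $r^+-r_t\ge\frac1{1+\alpha}(r^+-r^-)$.

Trials without an update have no loss. Summing over all trials gives

$$C\cdot\mathbf EM(\mathrm{OWIN},S)\le A\ln\alpha+K\ln(1+n/\delta).\qquad\square$$

### 6.2. The function $R$ and the combination rules

The two lemmas of this subsection are standard.

**LEMMA 1.** *The function $R$ is concave, nondecreasing in each argument, and positively homogeneous of degree one. Moreover, for $s\ge0$,*

$$\max\Big\{\sqrt{ab},\frac b{2\ln2}\Big\}\le R(a,b)\le\sqrt{ab}+\frac b{2\ln 2},\qquad R(a+s,b)\le R(a,b)+\sqrt{sb}.$$

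**Proof.** By (2), $R$ is an infimum of linear forms with nonnegative coefficients, which gives the first sentence. The lower bounds follow from $-\ln(1-z^2)\ge z^2$ and $\ln(1+z)\le\min\{z,\ln2\}$. After the substitution $\beta=(1-z)/(1+z)$, the upper bound is the tuning inequality of Cesa-Bianchi et al. (1997, Section 4.4):

$$\inf_{0<\beta<1}\frac{b+a\ln(1/\beta)}{2\ln(2/(1+\beta))}\le a+\sqrt{ab}+\frac b{2\ln2}.$$

Finally, concavity gives $R(a+s,b)-R(a,b)\le R(s,b)-R(0,b)\le\sqrt{sb}$. $\square$

**LEMMA 2.** *Fix a sequence of trials. Let $\pi$ be the prior, $\mu$ any distribution on the experts, and $o_t$ the output of the rule.*

*(a) For AGG$(z)$, with $L=\mathbf E_\mu\sum_t|\xi_t-y_t|$,*

$$\sum_t|o_t-y_t|\le L+\frac{\mathrm{KL}(\mu\|\pi)-L\ln(1-z^2)}{2\ln(1+z)}.$$

*(b) For PROD$(V,D)$, if $\mathbf E_\mu\sum_td_t^2\le V$ and $\mathrm{KL}(\mu\|\pi)\le D$, then*

$$\sum_t\sigma_to_t\le\mathbf E_\mu\sum_t\sigma_td_t+2\sqrt{VD}.$$

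**Proof.** Let $W$ be the final total weight. We use the inequality $\ln\mathbf E_\pi e^F\ge\mathbf E_\mu F-\mathrm{KL}(\mu\|\pi)$.

(a) Trial $t$ multiplies the total weight by $e^{-g_{y_t}}$, and its loss is $g_{y_t}/(g_0+g_1)$. Since $e^{-g_0}+e^{-g_1}=2/(1+z)$, we have $g_0+g_1\ge2\ln(1+z)$. The total loss is thus at most $-\ln W/(2\ln(1+z))$.

From $1-(1-\beta)x\ge\beta^x$ on $[0,1]$ we get $-\ln W\le L\ln(1/\beta)+\mathrm{KL}(\mu\|\pi)$. Now substitute $\ln(1/\beta)=2\ln(1+z)-\ln(1-z^2)$.

(b) If $V<4D$, the right side is at least $-V+2\sqrt{VD}\ge0$. Otherwise $\eta\le1/2$. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$,

$$-\eta\sum_t\sigma_to_t\ \ge\ \ln W\ \ge\ -\eta\,\mathbf E_\mu\sum_t\sigma_td_t-\eta^2V-D .$$

Dividing by $-\eta$ gives the claim. $\square$

### 6.3. The optimal algorithm

The next lemma is the main step. It trades the accuracy of the repairing experts against their description length, while keeping the coefficient of $K\ln n$ equal to one.

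**LEMMA 3.** *Let $S\in\mathcal S_{\rm cl}(K,A,n)$. Among the Boolean schedules with at most $K$ insertions, let $\langle\mathbf u_t\rangle$ have the fewest classification errors on $S$. Let $\theta=K/(A+2K)$. For every $\rho\in[\theta,1]$ there is a distribution $\mu_\rho$ on the repairing experts such that*

$$\mathbf E_{\mu_\rho}\sum_t|\xi_t-y_t|\le A+2K/\rho, \tag{6}$$

$$\mathbf E_{\mu_\rho}\sum_t|\xi_t-\mathbf u_t(\mathbf x_t)|\le4K/\rho, \tag{7}$$

$$\mathrm{KL}(\mu_\rho\|P)\le K\big(\ln n+2\ln(\rho/\theta)+1\big). \tag{8}$$

**Proof.** We draw $\omega_1,\omega_2,\dots$ in order. The earlier coordinates determine $\xi_t$, and hence which of the following cases applies.

1. *The expert is right.* Draw $\omega_t$ from the prior.
2. *The expert and the schedule are both wrong.* Set $\omega_t=0$.
3. *The expert is wrong and the schedule is right.* With probability $1-\rho$ set $\omega_t=0$. Otherwise, if $y_t=1$, let $\omega_t$ be the least $i$ with $u_{t,i}=x_{t,i}=1$. If $y_t=0$, draw $\omega_t$ uniformly from $\{1,\dots,n\}$.

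Coordinates beyond the end of $S$ follow the prior. Repairs occur only in case 3.

*Counting repairs.* Suppose that literal $i$ is inserted in trials $t<t'$. Then $u_{t,i}=u_{t',i}=1$. In trial $t'$ the expert predicts 0 although $x_{t',i}=1$, so it deleted $i$ in some trial $s$ with $t<s<t'$. In that trial $x_{s,i}=1$, $y_s=0$, and the schedule was right. Hence $u_{s,i}=0$.

It follows that the expert inserts $i$ at most once during each maximal interval in which $i$ belongs to the schedule. So there are at most $K$ inserting repairs. Every deleting repair removes at least one literal, so there are at most $K$ of those as well. These bounds hold for every outcome of the draw.

*Accuracy.* Let $Q\le A$ be the number of classification errors of the schedule. Let $U^+$ count the trials in case 3, and let $U^-$ count the trials in which the expert is right and the schedule is wrong. Each trial in case 3 causes a repair with conditional probability $\rho$, so

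$$\rho\,\mathbf EU^+\le2K.$$

The expert makes $Q+U^+-U^-$ mistakes, which proves (6).

The expert's own sequence $\langle\mathbf h_t\rangle$ is a schedule with at most $K$ insertions. By the minimality of $Q$, it makes at least $Q$ mistakes, so $U^-\le U^+$. The sum in (7) equals $U^++U^-$, which proves (7).

*Relative entropy.* We apply the chain rule. Case 1 contributes nothing. Case 2 occurs at most $A$ times, and each occurrence contributes $\ln\frac1{1-\theta}\le\frac K{A+K}$. The total from case 2 is thus at most $K$. A trial in case 3 contributes

$$\rho\ln\frac\rho\theta+\rho\,y_t\ln n+(1-\rho)\ln\frac{1-\rho}{1-\theta}.$$

The last term is at most 0, since $\rho\ge\theta$. Over the trials in case 3, the expected sum of $\rho$ is the expected number of repairs, which is at most $2K$. The expected sum of $\rho y_t$ is the expected number of inserting repairs, which is at most $K$. This proves (8). $\square$

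**Proof of Theorem 3.** In a discarded trial, either $y_t=0$ and $q_t<0$, or $y_t=1$ and $q_t>1$. In both cases $p_t=y_t$. In a retained trial, $|p_t-y_t|\le y_t+\sigma_tq_t$.

The retained examples form a subsequence that is determined by $S$ and belongs to $\mathcal S_{\rm cl}(K,A,n)$. The levels see exactly this subsequence. We apply Lemma 3 to it, and from now on all sums over $t$ refer to it.

Write $\mu_j=\mu_{\rho_j}$ and $L_j=\mathbf E_{\mu_j}\sum_t|\xi_t-y_t|$, and let $o^j_t$ be the output of level $j$. We have $\theta\le\rho_j\le2^j\theta\ln n$, so (8) gives $\mathrm{KL}(\mu_j\|P)\le B_j$. By (6), $L_0\le A_0$. Lemma 2(a) and the choice of $z$ now give

$$\sum_t(y_t+\sigma_to^0_t)\le L_0+R(A_0,B_0). \tag{9}$$

For $j\ge1$, use the distribution $\mu_{j-1}\times\mu_j$ on pairs. Its relative entropy from $P\times P$ is at most $2B_j$. Since $d_t^2=|d_t|$, the triangle inequality and (7) give $\mathbf E\sum_td_t^2\le8K/\rho_{j-1}$. Also $\mathbf E\sum_t\sigma_td_t=L_j-L_{j-1}$. By Lemma 2(b),

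$$\sum_t\sigma_to^j_t\le L_j-L_{j-1}+8\sqrt{KB_j/\rho_{j-1}}. \tag{10}$$

Add (9) and (10) for $j=1,\dots,J$. The $L_j$ telescope, and $L_J\le A+2K$ by (6). Therefore

$$\mathbf EM(\mathrm{CHAIN},S)\le A+2K+R(A_0,B_0)+8\sum_{j=1}^J\sqrt{KB_j/\rho_{j-1}}. \tag{11}$$

Put $B=K\ln n$. For $1\le j\le J$ we have $\rho_{j-1}=2^{j-1}B/(A+2K)$ and $B_j\le(3+2j)B$. The sum in (11) is therefore at most

$$\sqrt{K(A+2K)}\sum_{j\ge1}\sqrt{(3+2j)2^{1-j}}=O(\sqrt{AK}+K).$$

Next put $\lambda=1+(2+2\ln\ln n)/\ln n$. Then $B_0\le\lambda B$ and

$$A_0\le A+2K+\frac{2(A+2K)}{\ln n}\le\lambda(A+2K).$$

Lemma 1 gives $R(A_0,B_0)\le\lambda\big(R(A,B)+\sqrt{2KB}\big)$. By the lower bounds in Lemma 1, each of $K$, $\sqrt{AK}$ and $\sqrt{KB}$ is $O(R(A,B)/\sqrt{\ln n})$. Since $\lambda=1+O(1/\sqrt{\ln n})$, the randomized bound follows from (11).

The deterministic version errs only when $|p_t-y_t|\ge1/2$, which gives the last statement. $\square$

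### 6.4. Proofs for the tuned versions of OWIN

**Proof of Theorem 2.** Put $\kappa=1-1/\alpha$. Then

$$1-\delta(\alpha-1)=\alpha\big(1-(1+\delta)\kappa\big)=\frac{\alpha(1+\delta)}{1+\delta+\epsilon}>0.$$

The leading factor in Theorem 1 thus equals $1+\frac\epsilon{1+\delta}$ for $c=1$ and $2+\epsilon\frac{1+2\delta}{(1+\delta)^2}$ for $c=2$. In both cases it is at most $c+\epsilon$. Furthermore $1/\ln\alpha\le1/\kappa\le(1+\delta)^2(1+1/\epsilon)$. This proves (4), and the last claim follows by substitution. $\square$

**Proof of Theorem 5.** Let $H$ be as in Theorem 2, so $1\le H=O(K\ln n)$. Let $M_j\le2\cdot4^j$ be the expected loss in epoch $j$, and let $E_j$ be the number of attribute errors of the schedule in that epoch. We claim that

$$M_j\le E_j+O(2^j\sqrt H).$$

This is immediate if $H>4^j$ or $E_j>M_j$. Otherwise choose $i\in\{0,\dots,j\}$ with $2^i\le\sqrt H<2^{i+1}$. The restriction of the schedule to the epoch has at most $K$ insertions. By (4), copy $i$ has loss $L\le E_j+O(2^j\sqrt H)=O(4^j)$. Its prior weight is at least $2^{-i-1}$. By Lemma 2(a), combining the copies adds $O(2^j(i+1)+2^{-j}L)=O(2^j\sqrt H)$, which proves the claim.

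The index $j$ of the last epoch satisfies $2^j\le2\sqrt M+1$, which gives the running time. Summing the claim over the epochs gives $M\le A+O(\sqrt{HM}+\sqrt H)$. Hence $M\le A+O(\sqrt{AH}+H)$. $\square$

## 7. Lower Bounds

An *$(m,a)$-block* is a nonempty sequence of examples over $m$ attributes in which some attribute differs from the label at most $a$ times. We first show how to join blocks, and then construct long blocks with unpredictable labels.

**LEMMA 4.** *Let $2\le m\le n$, $d=n-m+1$ and $N=\lfloor(Z+\min\{d,Z\})/2\rfloor$. If $a_1+\dots+a_N=A$, an adversary can present an $(m,a_j)$-block for $j=1,\dots,N$ in turn so that the whole sequence lies in $\mathcal S^\le(Z,A,n)$.*

**Proof.** Before each block with $j>d$, delete one literal from the target. The target then has at most $d-1=n-m$ literals before every block. Play the block on $m$ attributes outside the target, and set all other attributes to 0. In hindsight, insert the best attribute of the block at its first trial. Block $j$ causes at most $a_j$ attribute errors. The shift size is at most $N+(N-d)_+\le Z$. $\square$

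We need a binomial estimate that loses no factor depending on the number of trials.

**LEMMA 5.** *If $j,T\ge0$ are integers, $b>0$ and $T\le2j+2R(j,b)$, then*

$$\Pr[\mathrm{Bin}(T,\tfrac12)\le j]\ge\tfrac12e^{-b-\sqrt{2b}}.$$

**Proof.** If $T\le2j$, the probability is at least $1/2$. If $j=0$, it is $2^{-T}\ge e^{-b}$. Otherwise put $q=j/T\in(0,\frac12)$ and $z=1-2q$. By (2),

$$I:=T\,\mathrm{KL}(q\|\tfrac12)=(T-2j)\ln(1+z)+j\ln(1-z^2)\le b.$$

Let $X\sim\mathrm{Bin}(T,q)$ and $\lambda=\ln\frac{1-q}q$. By a change of measure, the probability equals

$$e^{-I}\,\mathbf E\big[\mathbf 1_{X\le j}\,e^{-\lambda(j-X)}\big].$$

A binomial variable with an integer mean has that mean as a median, so $\Pr[X\le j]\ge1/2$. Consequently

$$\mathbf E[j-X\mid X\le j]\le2\,\mathbf E(j-X)_+=\mathbf E|X-j|\le\sqrt{Tq(1-q)}.$$

The inequality $\ln x\le(x-1)/\sqrt x$ for $x\ge1$ gives $\lambda\le z/\sqrt{q(1-q)}$. By Jensen's inequality, the probability is at least $\frac12e^{-I-z\sqrt T}$. Pinsker's inequality gives $z\sqrt T\le\sqrt{2I}$. $\square$

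Call a random block *fair* if the decision to present another trial depends only on the past, and each label is a fair coin independent of the past and of the current instance. On a fair block, the expected number of mistakes of any algorithm is half the expected length.

**LEMMA 6.** *For all sufficiently large $m$ and all $a\ge0$, there is a fair $(m,a)$-block of expected length at least*

$$2a+\big(2-O(1/\sqrt{\ln m})\big)R(a+1,\ln m).$$

*For all $a\ge0$, there is a fair $(2,a)$-block of expected length $2a+\Omega(\sqrt{a+1})$.*

**Proof.** Put $\ell=\ln m$. For $a=0$, start with $2^{\lfloor\log_2m\rfloor}$ attributes. In each trial, set half of those that are still error-free to 1 and the rest to 0. This can be done for $\lfloor\log_2m\rfloor$ trials. By Lemma 1, that is at least $2R(1,\ell)-2\sqrt\ell-1$. Both claims follow for $a=0$.

For $a\ge1$, let all attribute values and labels be independent fair bits. Let $\tau_i$ be the trial in which attribute $i$ makes its $a$-th error, and stop after trial $\tau=\max_i\tau_i$. The result is a fair $(m,a)$-block. The $\tau_i$ are independent, and each is a sum of $a$ independent geometric variables of mean 2 and variance 2.

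For $m=2$, we have $\mathbf E\tau=2a+\frac12\mathbf E|Y|$ with $Y=\tau_1-\tau_2$. Here $\mathbf EY^2=4a$ and $\mathbf EY^4=O(a^2)$. Hölder's inequality gives $\mathbf E|Y|\ge(\mathbf EY^2)^{3/2}/(\mathbf EY^4)^{1/2}=\Omega(\sqrt a)$.

For large $m$, put $b=\ell-3\sqrt\ell$ and $T=\lfloor2(a-1)+2R(a-1,b)\rfloor$. Lemma 5 gives $\Pr[\tau_i>T]\ge e^{\sqrt\ell}/(2m)$. Hence $\Pr[\tau\le T]\le\exp(-e^{\sqrt\ell}/2)\le1/\ell$.

If $\tau>T$, then $\tau-2a\ge2R(a-1,b)-2\ge0$. In any case $\tau-2a\ge-|\tau_1-2a|$. Therefore

$$\mathbf E\tau-2a\ge(1-1/\ell)\big(2R(a-1,b)-2\big)-\sqrt{2a}.$$

By Lemma 1, $R(a-1,b)\ge\frac b\ell\big(R(a+1,\ell)-\sqrt{2\ell}\big)$, and both $\sqrt\ell$ and $\sqrt a$ are $O(R(a+1,\ell)/\sqrt\ell)$. The first claim follows. $\square$

**THEOREM 6.** *Let $B=K_Z\ln n$. For all $n\ge2$, $Z\ge1$ and $A\ge0$, we have $\mathrm{OPT}(Z,A,n)\ge A+\Omega(\sqrt{AB}+B)$ and*

$$\mathrm{OPT}(Z,A,n)\ge A+\big(1-O(1/\sqrt{\ln n})\big)R(A,B).$$

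**Proof.** Suppose first that $n$ exceeds a suitable absolute constant. Apply Lemma 4 with $m=\lceil n/\ln n\rceil$ and $a_j\in\{\lfloor A/N\rfloor,\lceil A/N\rceil\}$.

If $Z\le d$, then $N=K_Z$. Otherwise $K_Z\ge d$ and $0\le K_Z-N\le m/2$. In both cases

$$\big(1-O(\ln\ln n/\ln n)\big)B\le N\ln m\le B.$$

Since $a_j+1\ge A/N$, Lemma 1 gives

$$\sum_{j=1}^NR(a_j+1,\ln m)\ge R(A,N\ln m)\ge\Big(1-O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big)R(A,B). \tag{12}$$

With the blocks of Lemma 6, both bounds hold for every algorithm on average over the random sequence. Hence they hold for some sequence.

For the remaining, bounded values of $n$, take $m=2$ and divide $A$ evenly as before. Then $N\ge Z/2\ge K_Z/2$. By Lemma 6, the expected excess over $A$ is

$$\Omega\Big(\sum_j\sqrt{a_j+1}\Big)=\Omega(\sqrt{AN}+N)=\Omega(\sqrt{AB}+B).$$

For these $n$, the second bound follows by enlarging its constant. $\square$

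**THEOREM 7.** *If $n\to\infty$ and $\ln(2+A/Z)=o(\ln n)$, then*

$$\mathrm{OPT}_{\rm det}(Z,A,n)\ge2A+(2-o(1))R(A,K_Z\ln n).$$

**Proof.** Take $m=\lceil n/\ln n\rceil$ and $N$, $a_j$ as in the preceding proof. Put $\ell=\ln m$, and consider a block with budget $a=a_j$. Then $\ln(a+1)=o(\ell)$.

In each trial, group the attributes by their number of errors so far, and split each group as evenly as possible between the values 0 and 1. Choose the label opposite to the prediction. Let $G_t(s)$ be the number of attributes with at most $s$ errors after $t$ trials, with $G_t(-1)=0$. For either label,

$$G_{t+1}(s)\ge\tfrac12\big(G_t(s)+G_t(s-1)-1\big).$$

By induction, $G_t(s)\ge m\Pr[\mathrm{Bin}(t,\frac12)\le s]-t/2$.

Put $b=\ell-3\sqrt\ell-\ln(a+1)=(1-o(1))\ell$ and $T=\lfloor2a+2R(a,b)\rfloor$. Lemma 1 gives $T\le3(a+1)\ell$. By Lemma 5,

$$G_T(a)\ge\tfrac12(a+1)\big(e^{\sqrt\ell}-3\ell\big)>0$$

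for large $n$. So the first $T$ trials form an $(m,a)$-block in which every prediction is wrong. By Lemma 1, $T\ge2a+(2-o(1))R(a+1,\ell)$. Summing over the blocks and using (12) finishes the proof. $\square$

**Remark.** Some restriction on $A$ is necessary in Theorem 7. Consider the algorithm that predicts the last label seen with the same instance, and 0 on a new instance. It makes at most $2A+2^nZ$ mistakes: each shift causes at most one mistake per instance, and each classification error causes at most two mistakes.

Finally, we show that the constant 2 in the randomized bound of Theorem 2 is optimal for the class $\mathcal S_{\rm fr}$.

**THEOREM 8.** *For integers $k,s\ge1$, let $n=\lceil k^{25}e^k\rceil$, $K=sk$ and $A=s(k^4-2k^3+1)$. As $k\to\infty$, uniformly in $s$, every algorithm $L$ has a sequence $S\in\mathcal S_{\rm fr}(K,A,n)$ with*

$$\mathbf EM(L,S)\ge A+(2-o(1))\sqrt{AK\ln n}.$$

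For these parameters $H=o(A)$, so Theorem 2 gives the matching bound $A+(2+o(1))\sqrt{AK\ln n}$.

**Proof.** Put $N=k^4$ and $m=k^{16}$. Draw $2N$ instances with independent entries, each equal to 1 with probability $\rho=1/k-1/k^2$.

Fix a *balanced* labeling, that is, one with $N$ positive and $N$ negative trials. Call an attribute *good* if it equals 1 in exactly $k^3$ positive trials and exactly $k^3-2k^2$ negative trials. These counts are $Nq$ for $q=\rho\pm k^{-2}$. For both values of $q$, Taylor's formula gives

$$N\,\mathrm{KL}(q\|\rho)\le\frac{Nk^{-4}}{2(1-O(1/k))/k}=\frac k2+O(1).$$

We use the standard bound $\Pr[\mathrm{Bin}(N,\rho)=Nq]\ge e^{-N\,\mathrm{KL}(q\|\rho)}/(N+1)$. It shows that an attribute is good with probability $\Omega(k^{-8}e^{-k})$. For large $k$, the expected number of good attributes is therefore at least $2m$. By Chernoff's bound, fewer than $m$ are good with probability at most $e^{-m/4}$.

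Condition on the set of good attributes, and suppose it has at least $m$ members. Let $\mathbf u$ give weight $k/m$ to the first $m$ of them and weight 0 to all other attributes. Then $\mathbf u\in[0,1]^n$ and $\|\mathbf u\|_1=k$. Its attribute errors on the negative trials sum to exactly $k^4-2k^3$.

In a given positive trial, the chosen attributes are independent, and each equals 1 with probability $1/k$. Hoeffding's inequality gives

$$\Pr[\mathbf u\cdot\mathbf x_t<1-1/N]\le e^{-2m/(kN)^2}=e^{-2k^6}.$$

For large $k$ we have $4^N(e^{-m/4}+Ne^{-2k^6})<1$. So the instances can be fixed in such a way that *every* balanced labeling has a fractional target of weight $k$ with at most $k^4-2k^3+1$ attribute errors.

Present these instances with fair random labels, and stop at the first time $\tau$ at which one label has occurred $N$ times. The labels shown extend to a balanced labeling, so such a target exists for them. The $\pm1$ random walk of the labels has absolute value $2N-\tau$ at time $\tau$. Hence $\mathbf E(2N-\tau)^2=\mathbf E\tau\le2N$, and any algorithm makes $\mathbf E\tau/2\ge k^4-k^2$ expected mistakes.

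Repeat this $s$ times with fresh labels. The resulting schedule has at most $sk$ insertions and at most $A$ attribute errors. The expected excess over $A$ is at least $s(2k^3-k^2-1)$, while $\sqrt{AK\ln n}=(1+o(1))sk^3$. $\square$

## 8. Conclusion

For randomized learners, tracking a disjunction with $Z$ shifts has asymptotically the same excess loss as predicting with $n^{K_Z}$ fixed experts, at every level of noise. This replaces the second term of (1) by $\sqrt{AK_Z\ln n}$ and supplies the matching lower bound. For dominant $A$, a linear-time variant of WINNOW has asymptotically twice this excess.

Two questions remain open. The first is whether a polynomial-time algorithm can achieve a constant below 2 for Boolean schedules. By Theorem 8, its analysis would have to use the integrality of the target. The second is the size of the second-order term for deterministic learners outside the range of Theorem 7.
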